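\documentclass{autart}
\usepackage{amsmath}
\usepackage{amssymb}

\begin{document}

\begin{frontmatter}

\title{Disturbance-to-state stabilization by output feedback of a time-invariant feedforward ODE with unknown linear growth rate cascaded with a reaction-diffusion equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{keyword}
Cascaded ODE-heat system; Disturbance-to-state stabilization; Robust adaptive control; Feedforward systems; Output feedback; Topological degree.
\end{keyword}

\begin{abstract}
We consider a chain of $n$ integrators with an unknown nonlinearity, actuated through a known reaction-diffusion equation and subject to in-domain and boundary disturbances of unknown size. Only the first ODE state and one boundary value are measured. The nonlinearity is time-invariant and locally Lipschitz, and it satisfies a linear feedforward growth bound whose rate is unknown. For every $n$ we construct one deterministic output feedback that makes the plant state disturbance-to-state stable, with no residual set, for all such nonlinearities whose $i$-th component depends only on the states $i+2,\dots,n$. Without this last restriction, a randomized version gives the same estimate with probability arbitrarily close to one. The disturbance gain is within any power of linear. The transient is of class $\mathcal{KL}$, with no explicit rate. The proof rests on a consequence of Borsuk's antipodal theorem: if the plant responds like an integrator chain to all inputs of a certain finite-dimensional family, then one of these inputs steers it exactly to the origin.
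\end{abstract}

\end{frontmatter}

\section{Introduction}

Input-to-state stability (ISS), due to Sontag \cite{Sontag89}, bounds the state by a fading function of the initial condition plus a function of the size of the disturbances. The theory now covers wide classes of partial differential equations \cite{Prieur20}. For a linear ODE actuated through a heat equation, stabilization goes back to \cite{Krstic09}, and ISS designs are given in \cite{Zhang21} and, for time-varying coefficients, in \cite{Bi26}. Nonlinear ODEs with such an actuator are studied in \cite{Chang21,Irscheid24}.

Our starting point is the work of Benabdallah and Dlala \cite{BD}. Their plant is an integrator chain with a feedforward nonlinearity $f(X)$, driven through a reaction-diffusion equation. They design an output feedback for ISS with respect to all disturbances, a property called disturbance-to-state stability (DISS). Their controller does not contain $f$, but its gains are computed from the growth rate $\theta$ of $f$. We ask whether this last piece of information on $f$ is needed.

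Without disturbances, an unknown growth rate can be handled by adapting a gain. See \cite{Lei07} for lower triangular ODEs and \cite{ZhangLin12} for feedforward ODEs. In the feedforward case adaptation must \emph{lower} the gain, and a gain that keeps decreasing leaves the integrators exposed to any persistent disturbance. Disturbance-robust designs that use no parameter bound exist for a scalar linear plant \cite{KKA23}, and for matched or strict-feedback plants, possibly coupled with PDEs \cite{KKA24,KK26,KAK26}. In those plants high gain dominates the uncertainty. We know of no DISS result for feedforward systems of arbitrary order with unknown growth rate, even without a PDE.

We prove that no knowledge of $\theta$ is needed, in any dimension (Theorem \ref{main}). Let $f$ be time-invariant and locally Lipschitz, and let it satisfy the growth condition of \cite{BD} for some $\theta$. If $f_i$ depends only on $X_{i+2},\dots,X_n$, a single deterministic output feedback achieves DISS. For the whole class of \cite{BD}, a single randomized output feedback achieves DISS in probability, together with a stability bound that holds for every outcome. These are existence results. The estimates depend on $f$, and the decay is not claimed to be exponential.

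The theorem cannot be proved by dominating $f$ with its growth bound. Such arguments apply equally to time-varying nonlinearities, for which the deterministic statement is false when $n\ge4$ (Remark \ref{tv}). The obstruction is that an undisturbed plant with a large rate may imitate a disturbed plant with a small one. We show that a time-invariant plant can keep up this imitation for all inputs of a fixed family only if one of them brings it to rest (Lemma \ref{key}).

The argument has three parts. After stating the problem in Section \ref{sec2}, we reduce the cascade in Section \ref{sec3} to an ODE driven by pulses. In Section \ref{sec4} we first prove the topological lemma, and then design and analyze a switching controller based on it. Section \ref{sec5} concludes, and the technical proofs are in the Appendix.

\section{Problem statement}\label{sec2}

\subsection{Problem formulation}

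Let $n\ge3$ and $c\in\mathbb R$ be known. The plant is
\begin{align}
\dot X(t)&=AX(t)+Bu(0,t)+f(X(t))+d_1(t),\label{ode}\\
u_t&=u_{xx}+cu+d_2(x,t),\quad x\in(0,1),\label{pde}\\
u_x(0,t)&=d_3(t),\qquad u_x(1,t)=U(t)+d_4(t),\label{bc}
\end{align}
where $AX=(X_2,\dots,X_n,0)^T$, $B=(0,\dots,0,1)^T$, and $U$ is the control. With $C=(1,0,\dots,0)$, the measurement is
\[
y(t)=(CX(t),u(1,t)).
\]
We write $\|\cdot\|$ for the norm of $L^2(0,1)$. The state $\mathcal X=(X,u)$ lies in $\mathcal H=\mathbb R^n\times L^2(0,1)$, with norm $\|\mathcal X\|_{\mathcal H}=|X|+\|u\|$. We set
\[
|D(t)|=|d_1(t)|+\|d_2(\cdot,t)\|+|d_3(t)|+|d_4(t)|,
\]
and $\|D\|_\infty$ is its essential supremum over $t\ge0$.

\subsection{Assumptions and discussion}

\begin{assum}\label{a1}
The disturbances $d_1(t)\in\mathbb R^n$, $d_2(\cdot,t)\in L^2(0,1)$ and $d_3(t),d_4(t)\in\mathbb R$ are measurable and locally essentially bounded.
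\end{assum}

\begin{assum}\label{a2}
The map $f:\mathbb R^n\to\mathbb R^n$ is locally Lipschitz, $f_{n-1}=f_n=0$, and for some $\theta\ge0$,
\[
|f_i(X)|\le\theta\sum_{j=i+2}^n|X_j|,\quad X\in\mathbb R^n,\ 1\le i\le n-2.
\]
\end{assum}

The next assumption is used only for the deterministic controller.

\begin{assum}\label{a3}
Each $f_i$ depends only on $X_{i+2},\dots,X_n$.
\end{assum}

\begin{rem}
Assumption \ref{a2} describes the class of \cite{BD}, and the vector $d_1$ covers the term $B_1d_1$ used there. Here the controller knows neither $f$, nor $\theta$, nor a Lipschitz constant of $f$, nor a bound on the disturbances. No parametrization of $f$ is assumed.
\end{rem}

\begin{rem}
Several ingredients are borrowed. The pulses come from flatness of the heat equation \cite{LMR00}. Low-gain scaling is classical and is used in \cite{BD}. Treating small and large signals separately is in the spirit of \cite{APA08}, and the levels resemble the zooming of \cite{BL00}. Exhaustive search goes back to \cite{Martensson85}, and adaptive switching with Lyapunov stability to \cite{MD89}. Fixed points have long been used to prove controllability of boundedly perturbed linear systems \cite{Lukes72}. Lemma \ref{key} differs in that its hypothesis concerns the output alone: the state and the nonlinearity may be arbitrarily large compared with the input.
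\end{rem}

\section{Well-posedness}\label{sec3}

We drive the ODE by pulses that leave the heat equation at rest. Let $\varphi$ vanish outside $(0,1)$, be proportional to $\exp(-t^{-2}(1-t)^{-2})$ inside, and have integral one. It is of Gevrey order $3/2$. Hence, as in \cite{LMR00}, the series
\[
\Phi(x,t)=e^{ct}\sum_{m\ge0}\frac{x^{2m}}{(2m)!}\frac{d^m}{dt^m}\big(e^{-ct}\varphi(t)\big)
\]
converges with all its derivatives. It satisfies $\Phi_t=\Phi_{xx}+c\Phi$, $\Phi_x(0,t)=0$ and $\Phi(0,t)=\varphi(t)$, and it vanishes for $t\notin(0,1)$.

At each integer time $i\ge0$ the controller will choose a number $w_i$, called the \emph{pulse}. For $t\in[i,i+1)$ put
\[
u^p(x,t)=w_i\Phi(x,t-i),\qquad v(t)=w_i\varphi(t-i),
\]
and let $\tilde u=u-u^p$. The value $\tilde u(1,t)$ is available, and we stabilize $\tilde u$ by a standard modal design.

Let $e_0=1$, $e_m=\sqrt2\cos m\pi x$ for $m\ge1$, and $\lambda_m=m^2\pi^2-c$. Fix $m_0\ge0$ such that $\lambda_m\ge1$ for $m>m_0$. Put $A_0=\mathrm{diag}(-\lambda_m)_{m\le m_0}$ and $h=(e_m(1))_{m\le m_0}$. The $\lambda_m$ are distinct and no entry of $h$ vanishes. So there are vectors $g,l$ for which $A_0+hg^T$ and $A_0-lh^T$ are Hurwitz. We identify them with the functions $\sum g_me_m$ and $\sum l_me_m$, and set
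\begin{align}
\hat u_t&=\hat u_{xx}+c\hat u+l(x)\big(\tilde u(1,t)-\hat u(1,t)\big),\notag\\
\hat u_x(0,t)&=0,\quad \hat u_x(1,t)=\langle g,\hat u\rangle,\quad \hat u(\cdot,0)=0,\notag\\
U(t)&=u^p_x(1,t)+\langle g,\hat u(\cdot,t)\rangle.\label{U}
\end{align}

\begin{thm}\label{wp}
Let Assumptions \ref{a1} and \ref{a2} hold, and let each $w_i$ be a function of $X_1$ on $[0,i]$. For each $\mathcal X_0\in\mathcal H$, the closed loop (\ref{ode})--(\ref{U}) has a unique mild solution, with $\mathcal X\in C([0,\infty),\mathcal H)$. Its ODE part satisfies
\begin{equation}\label{red}
\dot X=AX+Bv+f(X)+\Delta,
\end{equation}
where $\Delta=d_1+B\tilde u(0,\cdot)$ does not depend on the pulses. There are $K_1,\rho>0$, depending only on $c$, such that
\begin{equation}\label{inner}
\|\tilde u(\cdot,t)\|+\int_t^{t+1}\!|\Delta|\le K_1\big(e^{-\rho t}\|\mathcal X_0\|_{\mathcal H}+\|D\|_\infty\big).
\end{equation}
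\end{thm}

The proof is in Appendix \ref{appA}. Since $f_n=0$, we also have, for $t\in[i,i+1]$,
\begin{equation}\label{back}
\begin{aligned}
|w_i|&\le|X(i)|+|X(i+1)|+\textstyle\int_i^{i+1}|\Delta|,\\
\|u(\cdot,t)\|&\le\|\tilde u(\cdot,t)\|+|w_i|\max|\Phi|.
\end{aligned}
\end{equation}
It is therefore enough to control $X$ in (\ref{red}).

\section{Global disturbance-to-state stabilization}\label{sec4}

An output feedback is a causal rule that produces $U$ from $y$. Its internal variables start from prescribed values.

\begin{defn}
An output feedback achieves DISS for $f$ if closed-loop solutions are global and there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ such that, for all initial states, all disturbances and all $t\ge0$,
\[
\|\mathcal X(t)\|_{\mathcal H}\le\beta(\|\mathcal X_0\|_{\mathcal H},t)+\gamma\Big(\operatorname*{ess\,sup}_{[0,t]}|D|\Big).
\]
\end{defn}

Our controller combines two maneuvers, \emph{cycles} and \emph{experiments}. Each starts at an integer time $t_0$ and has an integer \emph{scale} $r\ge1$. Pulses that are not specified are zero.

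\subsection{Observer and low-gain design}

A \emph{cycle} lasts $2nr$ time units. In its first half it computes $\hat Z\in\mathbb R^n$ from
\begin{equation}\label{obs}
Ce^{Ai}\hat Z=X_1(t_0+ir),\qquad 0\le i\le n-1.
\end{equation}
In its second half it applies the pulses $r^{1-n}q_i$ at the times $t_0+(n+i)r$, $0\le i\le n-1$, where
\begin{equation}\label{dead}
\sum_{i=0}^{n-1}e^{-A(n+i)}Bq_i=-\hat Z.
\end{equation}
Both linear systems are of Vandermonde type and have unique solutions.

\subsection{Open-loop experiments}

An \emph{experiment} with amplitude $a>0$ and \emph{word} $\omega=(\omega_0,\dots,\omega_n)\in\Omega:=[-1,1]^{n+1}$ lasts $(n+2)r$ time units. It applies the pulses $ar^{1-n}\omega_i$ at the times $t_0+ir$, $0\le i\le n$. The measured response is compared with that of an integrator chain which starts at rest and receives impulses, namely
\[
\zeta^\omega(\tau)=\sum_{0\le i\le n,\ i<\tau}e^{A(\tau-i)}B\omega_i.
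\]
The \emph{discrepancy} of the experiment is
\[
\max_{0\le\tau\le n+2}\big|a^{-1}X_1(t_0+r\tau)-C\zeta^\omega(\tau)\big|.
\]

The next lemma contains all that we obtain by domination. It is proved in Appendix \ref{appB}.

\begin{lem}\label{scal}
Let Assumption \ref{a2} hold, let $X$ solve (\ref{red}), and let $\delta\ge\sup_{i\ge t_0}\int_i^{i+1}|\Delta|$. There are $K$ and integers $T_\theta,r_\theta$, depending only on $n$ and $\theta$, with the following properties.
\begin{enumerate}
\item[(a)] For any pulses and any $t\ge t_0$,
\[
|X(t)|\le K\Big(|X(t_0)|+\delta+\max_{t_0\le i<t}\big(|X_1(i)|+|w_i|\big)\Big).
\]
The term $|X(t_0)|$ can be omitted if $t\ge t_0+T_\theta$.
\item[(b)] Let cycles of scale $r$ be run consecutively from $t_0$, and let $m$ of them be completed by time $t$. If $r\ge r_\theta$, then
\[
|X(t)|\le Kr^n\big(r^{-m/2}|X(t_0)|+\delta\big).
\]
For any $r$, we have $|X(t)|\le K'(|X(t_0)|+\delta)$, where $K'$ also depends on $r$ and $m$.
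\item[(c)] Put $\sigma=r^{n-1}|X(t_0)|+r^n\delta$. During an experiment, $|X|\le K(a+\sigma)$. Its discrepancy is at most $K(1/r+\sigma/a)$.
\end{enumerate}
\end{lem}

The following lemma is the core of the paper. It assumes no relation between $\theta$, the scale, the amplitude and the initial state.

\begin{lem}\label{key}
There is $\chi\in(0,1]$, depending only on $n$, with the following property. Let Assumption \ref{a2} hold and let $\Delta=0$. For every $X(t_0)\in\mathbb R^n$, every $r\ge1$ and every $a>0$, there is a word whose experiment either has discrepancy greater than $\chi$ or ends with $X=0$.
\end{lem}

\begin{pf}
Let $S_r=\mathrm{diag}(1,r,\dots,r^{n-1})$, and let $Z^\omega(\tau)=a^{-1}S_rX(t_0+r\tau)$ be the scaled solution for the word $\omega$. It is continuous in $(\omega,\tau)$. Suppose that
\begin{equation}\label{imit}
|CZ^\omega(\tau)-C\zeta^\omega(\tau)|\le\chi\quad\text{on }\Omega\times[0,n+2].
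\end{equation}
We show that some word ends at the origin if $\chi$ is small. Constants in $O(\cdot)$ depend only on $n$.

\emph{Equal states have close model states.} Call $(\omega,\tau)$ \emph{free} if $\tau=n+1$, or if $\omega_n=0$ and $\tau\in[n,n+1]$. For a free pair there is no input from time $\tau$ on. Suppose that $Z^\omega(\tau)=Z^{\omega'}(\tau')$ for two free pairs. Since $f$ is time-invariant, the two solutions agree during the next unit of scaled time. By (\ref{imit}),
\[
\big|Ce^{A\sigma}\big(\zeta^\omega(\tau)-\zeta^{\omega'}(\tau')\big)\big|\le2\chi,\qquad \sigma\in[0,1].
\]
The pair $(A,C)$ is observable. Hence, for free pairs,
\begin{equation}\label{sep}
Z^\omega(\tau)=Z^{\omega'}(\tau')\ \Longrightarrow\ \zeta^\omega(\tau)-\zeta^{\omega'}(\tau')=O(\chi).
\end{equation}

\emph{A linear computation.} For $q\in Q=[-1,1]^n$ put
\[
G(q)=Z^{(q,0)}(n),\qquad Lq=\zeta^{(q,0)}(n).
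\]
The matrix $L$ is of Vandermonde type, so it is invertible. Let $\kappa=(1+\max_Q|CLq|)^{-1}$ and
\[
\hat\omega(q)=(q,-\kappa\,CG(q)),\qquad M=e^A(I-\kappa BC).
\]
By (\ref{imit}), $\hat\omega(q)\in\Omega$ and $\zeta^{\hat\omega(q)}(n+1)=MLq+O(\chi)$.

We claim that $I-\sigma M$ is invertible for all $\sigma\in[0,1]$. Let $z=\sigma Mz$. If $\sigma<1$, then
\[
z=-\kappa z_1\sum_{m\ge1}\sigma^me^{mA}B.
\]
Since $Ce^{mA}B\ge0$, the first row gives $z_1=0$, so $z=0$. If $\sigma=1$, the last row of $z=Mz$ gives $z_1=0$. Then $e^Az=z$, so $Az=0$, and again $z=0$.

\emph{A homotopy.} For $s\in[0,3]$ and $q\in Q$ define the free pair
\[
(\omega,\tau)=\begin{cases}
\big((s-1)(q,0),\,n\big),&0\le s\le1,\\
(0,\,n+s-1),&1\le s\le2,\\
\big((s-2)\hat\omega(q),\,n+1\big),&2\le s\le3,
\end{cases}
\]
and the continuous map $H(s,q)=G(q)-Z^\omega(\tau)\in\mathbb R^n$. In the three ranges, $Lq-\zeta^\omega(\tau)$ equals respectively
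\[
(2-s)Lq,\qquad Lq,\qquad (I-(s-2)M)Lq+O(\chi).
\]
For $q\in\partial Q$, the norms of the leading terms have a positive lower bound that depends only on $n$. By (\ref{sep}), for a small $\chi$ depending only on $n$, the map $H$ has no zero on $[0,3]\times\partial Q$.

The map $H(0,q)=G(q)-G(-q)$ is odd. Borsuk's theorem states that a continuous odd map $Q\to\mathbb R^n$ without zeros on $\partial Q$ has odd Brouwer degree at $0$ \cite[Section 4]{Deimling}. By homotopy invariance of the degree, $H(3,q)=0$ for some $q\in Q$.

\emph{The zero of $H$ gives the origin.} For this $q$ and $\omega=\hat\omega(q)$,
\[
Z^\omega(n+1)=G(q)=Z^\omega(n).
\]
Between these two times the last component of $Z^\omega$ changes by $\omega_n$. Thus $\omega_n=0$, that is, $CG(q)=0$. The solution is then unforced from $\tau=n$ on, and it is periodic.

Suppose that its components of index at least $i+2$ vanish identically, which is vacuously true for $i=n-1$. Then $f_i=f_{i+1}=0$ along it. So the component $i+1$ is constant and is the derivative of the periodic component $i$. It therefore vanishes. By induction, the components $2,\dots,n$ vanish. Together with $CG(q)=0$ this gives $G(q)=0$, and the experiment with word $(q,0)$ ends at the origin. \qed
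\end{pf}

\subsection{Switching controller design}

For each \emph{level} $j\in\mathbb Z$ define
\[
r_j=|j|+2,\qquad \ell_j=r_j^{3n+1}\ell_{j-1},\qquad a_j=r_j^{2n}\ell_{j-1},
\]
with $\ell_0=1$. The controller works in \emph{rounds} $k=1,2,\dots$ Round $k$ begins at an integer time $t_k$, with $t_1=0$, and goes through \emph{stages} $j=-k,-k+1,\dots$ Stage $j$ uses the scale $r_j$ and consists of:
\begin{enumerate}
\item[(S1)] $k$ cycles;
\item[(S2)] one experiment of amplitude $a_j$, omitted if $j=-k$;
\item[(S3)] $r_j^2$ cycles.
\end{enumerate}
At each integer time $i$ at which the stage is about to set $w_i$, zero or not, it first tests whether $|X_1(i)|>\ell_j$. If so, the stage is \emph{abandoned}. It is also abandoned at the end of (S2) if the discrepancy exceeds $\chi$. In both cases stage $j+1$ begins at the same instant. When a stage is completed, the round ends at that level and the next round begins. Since $\ell_j\to\infty$ as $j\to\infty$, only finitely many stages are abandoned at one instant.

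It remains to choose the words. We give two rules.

\textbf{Random rule.} The words are drawn independently and uniformly from $\Omega$.

\textbf{Deterministic rule.} For $m\ge1$, the \emph{$m$-reading} of an experiment that starts at time $t$ in stage $j$ is
\[
(j,\ X_1(t),\ w_{t-1},\dots,w_{t-m}),
\]
with entries rounded down to multiples of $1/m$, and $w_i=0$ for $i<0$. A \emph{table of order $m$} assigns a word in $\Omega\cap m^{-1}\mathbb Z^{n+1}$ to each $m$-reading with entries in $[-m,m]$, and the zero word to the others. There are finitely many tables of each order. Fix a sequence of tables in which every table occurs infinitely often. Round $k$ takes its words from the $k$-th table.

Together with (\ref{U}), each rule defines an output feedback that depends only on $n$ and $c$. By Theorem \ref{wp}, the closed loop is well posed, for every outcome in the random case.

\subsection{Stability analysis of the closed-loop system}

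\begin{thm}\label{main}
Let Assumptions \ref{a1} and \ref{a2} hold, and let $\varepsilon\in(0,1)$. There is $K_f>0$, depending on $n,c,f,\varepsilon$, such that the following statements hold with
\[
\gamma(s)=K_f\max(s^{1-\varepsilon},s^{1+\varepsilon}).
\]
\begin{enumerate}
\item[(i)] If Assumption \ref{a3} also holds, the deterministic controller achieves DISS for $f$ with gain $\gamma$.
\item[(ii)] For the random controller and each $\alpha\in(0,1)$, there is $\beta_\alpha\in\mathcal{KL}$ such that, for every $\mathcal X_0$ and every bounded deterministic disturbance,
\[
\|\mathcal X(t)\|_{\mathcal H}\le\beta_\alpha(\|\mathcal X_0\|_{\mathcal H},t)+\gamma(\|D\|_\infty)\quad\forall t\ge0
\]
with probability at least $1-\alpha$. In particular, $\limsup_{t\to\infty}\|\mathcal X(t)\|_{\mathcal H}\le\gamma(\|D\|_\infty)$ almost surely.
\item[(iii)] However the words are chosen, for all $t\ge0$,
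\[
\|\mathcal X(t)\|_{\mathcal H}\le\gamma\big(\max(\|\mathcal X_0\|_{\mathcal H},\|D\|_\infty)\big).
\]
\end{enumerate}
\end{thm}

\begin{pf}
By causality, we may assume in (i) that $D$ is bounded and use $\|D\|_\infty$. Put $\Gamma(s)=\max(s^{1-\varepsilon},s^{1+\varepsilon})$, and let $\Gamma^m$ denote its $m$-th iterate. Note that $\Gamma(s)\ge s$, and that $\Gamma(Ks)\le K^2\Gamma(s)$ for $K\ge1$. Let
\[
\xi_k=|X(t_k)|,\qquad \delta_k=\sup_{i\ge t_k}\int_i^{i+1}|\Delta|.
\]
Since $t_k\ge k-1$, estimate (\ref{inner}) gives
\begin{equation}\label{dk}
\delta_k\le K_1\big(e^{-\rho(k-1)}\|\mathcal X_0\|_{\mathcal H}+\|D\|_\infty\big).
\end{equation}
The first step shows that late rounds contract unless they end in a finite band of levels. The second shows how the experiments escape from this band. The third combines the two.

\noindent\textbf{First step: estimates for one round.}

\begin{lem}\label{round}
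There are an integer $J\ge1$ and numbers $0<b<1<R$, depending only on $n$ and $\theta$, and a constant $K$ that also depends on $\varepsilon$, such that the following holds for any choice of words. Call a level $j$ \emph{good} if $|j|\ge J$, and \emph{bad} otherwise.
\begin{enumerate}
\item[(a)] Every round ends. For each $k$, its duration is bounded when $\xi_k+\delta_k$ is bounded. During the round, $|X|\le K\Gamma(\xi_k+\delta_k)$.
\item[(b)] If $k\ge J$ and round $k$ ends at a good level, then
\begin{equation}\label{contr}
\xi_{k+1}\le\frac{b}{4R}\,\xi_k+K\Gamma(\delta_k).
\end{equation}
\item[(c)] Let $k\ge J$. At all times $t\ge t_k+J$ in a bad stage of round $k$, we have $|X(t)|\le R\max(1,\delta_k)$. If the round ends at a bad level, then
\[
\xi_k+\delta_k>b,\qquad \xi_{k+1}\le R\max(1,\delta_k).
\]
\end{enumerate}
\end{lem}

The proof is in Appendix \ref{appC}. Let $\sigma=\Gamma^J(\|\mathcal X_0\|_{\mathcal H}+\|D\|_\infty)$, and let $K$ change from line to line. By (a), $\xi_k\le K\sigma$ for $k\le J$. By (b), such a bound persists until the beginning of the first round $k\ge J$ that ends at a bad level. If there is such a round, then $b<K\sigma$ by (c). In that case $R\max(1,\delta_k)\le K\sigma$ for all $k$, and (b) and (c) give $\xi_k\le K\sigma$ for all $k$. From (a), (\ref{inner}) and (\ref{back}) we obtain in both cases
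\begin{equation}\label{ugs}
\|\mathcal X(t)\|_{\mathcal H}\le K\Gamma^{J+1}\big(\max(\|\mathcal X_0\|_{\mathcal H},\|D\|_\infty)\big).
\end{equation}
The exponents of $\Gamma^{J+1}$ are $(1\pm\varepsilon)^{J+1}$, and $J$ does not depend on $\varepsilon$. As $\varepsilon$ is arbitrary, it is enough to prove the theorem with $\gamma=K_f\Gamma^{J+1}$. Thus (\ref{ugs}) proves (iii).

\noindent\textbf{Second step: lucky rounds.}

There are finitely many bad levels. By Lemma \ref{scal}(b), there is $\mu\in(0,1]$ such that, at a bad level, part (S3) ends with $|X|\le b/2$ whenever it starts with $|X|<\mu$ and $\delta_k\le\mu$.

Call an experiment \emph{decisive} if, when run to its end, it has discrepancy greater than $\chi$ or ends with $|X|<\mu$. Call a round \emph{lucky} if every experiment that it begins at a bad level is decisive. If a round ends at a bad level, the experiment of that level had discrepancy at most $\chi$. Hence a lucky round with $k\ge J$ and $\delta_k\le\mu$ that ends at a bad level satisfies
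\begin{equation}\label{lucky}
\xi_{k+1}\le b/2.
\end{equation}

Both conditions in the definition of a decisive experiment are open. Fix a bad level $j$ and a point $X^0$ with $|X^0|\le R$. By Lemma \ref{key} and continuous dependence, there are a word and a radius such that the experiment is decisive under all perturbations of the initial state, of the word and of $\Delta=0$ within that radius. Here $\Delta$ is measured by $\sup_i\int_i^{i+1}|\Delta|$. Cover $\{|X^0|\le R\}$ by finitely many balls of half these radii. This gives $\eta\in(0,1]$ and a measurable map $\omega^0(j,X^0)$ with the following property. For bad $j$ and $|X^0|\le R$, an experiment of level $j$ that starts at time $t$ in round $k$ is decisive whenever
\begin{equation}\label{rob}
|X(t)-X^0|\le\eta,\quad |\omega-\omega^0(j,X^0)|_\infty\le\eta,\quad \delta_k\le\eta.
\end{equation}

\emph{Random rule.} Let $k\ge J$, and let the right-hand side of (\ref{dk}) be at most $\eta$. Part (S1) lasts at least $k$ time units. By Lemma \ref{round}(c), each experiment at a bad level therefore starts with $|X(t)|\le R$. Apply (\ref{rob}) with $X^0=X(t)$. Given the past, the experiment is decisive with probability at least $(\eta/2)^{n+1}$. A round has fewer than $2J$ such experiments. So, given the past, round $k$ is lucky with probability at least
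\begin{equation}\label{prob}
p=(\eta/2)^{2J(n+1)}.
\end{equation}

\emph{Deterministic rule.} Under Assumption \ref{a3}, a bounded trajectory is determined by its past input and the present value of $X_1$. We need the following form of this fact, proved in Appendix \ref{appD}.

\begin{lem}\label{ident}
Let Assumptions \ref{a2} and \ref{a3} hold, and let $R,\eta>0$. For all large integers $m$ the following is true. Consider two solutions of (\ref{red}) on $[-m,0]$ that are bounded by $R$ and whose perturbations satisfy $\int_i^{i+1}|\Delta|\le1/m$ for $-m\le i<0$. If their corresponding pulses and their values $X_1(0)$ differ by at most $1/m$, then their values $X(0)$ differ by at most $\eta$.
\end{lem}

Fix such an $m$ with $m\ge\max(J,1/\eta,2R+1)$. By (\ref{back}), a solution as in Lemma \ref{ident} and a bad level $j$ produce an $m$-reading with entries in $[-m,m]$. For each reading obtained in this way, select one solution that produces it, with endpoint $X^0$. Assign to the reading a grid word within $1/m$ of $\omega^0(j,X^0)$ in the maximum norm. Assign the zero word to all other readings. This defines a table $\Pi_f$.

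Suppose that round $k\ge J+m$ uses $\Pi_f$ and that $\delta_k\le1/m$. By Lemma \ref{round}(c), $|X|\le R$ during the $m$ time units before each experiment at a bad level. Lemma \ref{ident} then gives (\ref{rob}), so the round is lucky.

\noindent\textbf{Third step: the DISS estimate.}

Choose $\delta_*\in(0,\min(\mu,\eta,b/2)]$ such that $K\Gamma(\delta_*)\le b/4$, where $K$ is the constant in (\ref{contr}). In case (i) require also $\delta_*\le1/m$. For rounds with $k\ge J$ and $\delta_k\le\delta_*$, Lemma \ref{round} and (\ref{lucky}) give three facts.
\begin{enumerate}
\item[(F1)] $\xi_{k+1}\le\max(R,\xi_k/2)$.
\item[(F2)] If $\xi_k\le R$ and the round is lucky, then $\xi_{k+1}\le b/2$.
\item[(F3)] If $\xi_k\le b/2$, the round ends at a good level and $\xi_{k+1}\le b/2$.
\end{enumerate}

Call the disturbance \emph{small} if $K_1\|D\|_\infty\le\delta_*/2$. Let $S\ge1$ be an integer. By (\ref{dk}), (\ref{ugs}) and (F1), there is $k_1(S)\ge J$ with the following property. If $\|\mathcal X_0\|_{\mathcal H}\le S$, the disturbance is small and $k\ge k_1(S)$, then the right-hand side of (\ref{dk}) is at most $\delta_*$, and $\xi_k\le R$.

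Given a function $k_2\ge k_1$, let $\mathcal E$ be the set of closed-loop trajectories for which either the disturbance is not small, or some round $k\in[k_1(S),k_2(S)]$ is lucky, where $S=\lfloor\|\mathcal X_0\|_{\mathcal H}\rfloor+1$.

In case (i), let $k_2(S)$ be the first index $k\ge\max(k_1(S),J+m)$ at which $\Pi_f$ is used. Then $\mathcal E$ contains every trajectory. In case (ii), let $k_2=k_1+N$ with $(1-p)^N\le\alpha$. By (\ref{prob}), for each $\mathcal X_0$ and $D$ the trajectory lies in $\mathcal E$ with probability at least $1-\alpha$. It remains to prove the estimate on $\mathcal E$, with a gain that does not depend on $k_2$.

On $\mathcal E$ we have, for all $k>k_2(S)$,
\begin{equation}\label{final}
\xi_{k+1}\le\tfrac14\xi_k+K\Gamma(\delta_k+\|D\|_\infty),
\end{equation}
where $K$ may now depend on $\delta_*$. For small disturbances this follows from (F2), (F3) and (\ref{contr}). For the others, $R\max(1,\delta_k)\le K(\|D\|_\infty+\delta_k)$, so it follows from Lemma \ref{round}(b) and (c).

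On bounded sets of $(\|\mathcal X_0\|_{\mathcal H},\|D\|_\infty)$, each $t_k$ is bounded, by (\ref{ugs}) and Lemma \ref{round}(a). Combine (\ref{final}) with (\ref{dk}), Lemma \ref{round}(a), (\ref{inner}) and (\ref{back}). If $K_f$ is large enough, independently of $k_2$, we find that
\[
\big(\|\mathcal X(t)\|_{\mathcal H}-\gamma(\|D\|_\infty)\big)^+\to0\quad\text{as }t\to\infty,
\]
uniformly over the trajectories of $\mathcal E$ with data in a bounded set.

Let $\beta_0(s,t)$ be the supremum of this quantity over all times not less than $t$ and all trajectories of $\mathcal E$ with $\|\mathcal X_0\|_{\mathcal H}\le s$. By (\ref{ugs}), only disturbances with $\|D\|_\infty\le s$ contribute, and $\beta_0(s,t)\le\gamma(s)$. So $\beta_0$ is nondecreasing in $s$ and decreases to zero in $t$. As usual in ISS theory \cite{SW96}, it has a $\mathcal{KL}$ majorant, for instance
\[
\beta(s,t)=se^{-t}+\int_1^2\!\!\int_{t-1}^t\beta_0(\sigma s,\tau^+)\,d\tau\,d\sigma.
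\]
This proves (i) and (ii). \qed
\end{pf}

\begin{rem}
The proof uses the cascade only through (\ref{red})--(\ref{back}). The theorem therefore also holds for the ODE alone, with control $v$. If the whole vector $X$ is measured, Assumption \ref{a3} can be dropped in (i): let the tables read $X(t)$, and Lemma \ref{ident} is no longer needed.
\end{rem}

\begin{rem}\label{tv}
Time-invariance is essential in (i) when $n\ge4$. The argument is a zero-dynamics attack, as in \cite{Teixeira15}. Suppose that a deterministic output feedback achieves DISS for $f=0$, with gain $\gamma$. For $\nu\in(0,1)$ let $\psi(t)=\nu^{1-n}\sin\nu t$. Let $(X^0,u)$ be the solution for $f=0$, zero initial state and the single disturbance $d_1=-B\psi^{(n-1)}$. Then $|X^0|\le\gamma(1)$. Put
\[
X=X^0+(0,\psi,\dot\psi,\dots,\psi^{(n-2)})^T.
\]
For small $\nu$ we have $|(X_3,X_4)|\ge\nu^{3-n}-\gamma(1)\ge1$ at all times. So the functions $\alpha_i=-\psi X_i/(X_3^2+X_4^2)$, $i=3,4$, are bounded. The pair $(X,u)$ produces the same output as $(X^0,u)$. It is an undisturbed closed-loop solution for $f_1=\alpha_3(t)X_3+\alpha_4(t)X_4$ and $f_2=\dots=f_n=0$, and it does not converge to zero.
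\end{rem}

\section{Conclusion}\label{sec5}

For the cascade of \cite{BD}, with a time-invariant and locally Lipschitz nonlinearity of linear feedforward growth, output-feedback DISS does not require knowledge of the growth rate, in any dimension. The guarantee is deterministic under Assumption \ref{a3} and holds in probability without it. Low gain handles very small and very large signals. In between, Borsuk's theorem supplies an experiment that either raises the level or brings the plant to rest.

The controller searches exhaustively, its memory grows with time, and we have no explicit bound on the transient. Quantitative bounds in terms of a Lipschitz constant of $f$ would be valuable. We also leave open whether randomization is necessary when Assumption \ref{a3} fails, and whether $c$ can be unknown as well.

\appendix

\section{Proof of Theorem \ref{wp}}\label{appA}

The function $u^p$ is a smooth solution of the undisturbed equation and vanishes at $t=0$. So $\tilde u$ solves (\ref{pde})--(\ref{bc}) with control $\langle g,\hat u\rangle$ and initial value $u_0$, whatever the pulses are. Let $z=\tilde u-\hat u$. In the basis $(e_m)$, with $l_m=0$ for $m>m_0$,
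\begin{align*}
\dot z_m&=-\lambda_mz_m-l_mz(1,t)+\langle d_2,e_m\rangle\\
&\quad+e_m(1)d_4-e_m(0)d_3,\\
\dot{\hat u}_m&=-\lambda_m\hat u_m+l_mz(1,t)+e_m(1)\langle g,\hat u\rangle.
\end{align*}
Choose $\rho\in(0,1/4]$ smaller than the decay rates of $A_0+hg^T$ and $A_0-lh^T$, and put $E(t)=e^{-\rho t}\|u_0\|+\|D\|_\infty$. By causality we may assume that $D$ is bounded. We solve the system in four successive blocks, with constants that depend only on $c$.

First, for $m>m_0$, the forced part of $z_m$ is at most $K\|D\|_\infty/\lambda_m$, which is summable. The free part has $L^2$ norm at most $e^{-t}\|u_0\|$. By the Cauchy--Schwarz inequality,
\[
\sum_{m>m_0}e^{-\lambda_mt}|z_m(0)|\le K(1+t^{-1/4})e^{-t/2}\|u_0\|.
\]
Second, the modes $m\le m_0$ of $z$ solve an ODE with matrix $A_0-lh^T$ and forcing at most $K(1+t^{-1/4})E(t)$. They are therefore bounded by $KE(t)$. Third, the same holds for the modes $m\le m_0$ of $\hat u$, whose matrix is $A_0+hg^T$. Fourth, $|\hat u_m|\le KE(t)/(\lambda_m-\rho)$ for $m>m_0$.

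This gives existence, uniqueness and continuity in $L^2$, together with
\[
\|\tilde u(\cdot,t)\|\le KE(t),\qquad |\tilde u(0,t)|\le K(1+t^{-1/4})E(t).
\]
Estimate (\ref{inner}) follows. Finally, $\Delta$ is locally integrable and $f$ is locally Lipschitz with linear growth. So (\ref{red}) has a unique solution on each interval $[i,i+1]$ in turn.

\section{Proof of Lemma \ref{scal}}\label{appB}

Let $Z(\tau)=S_rX(t_0+r\tau)$, so that $|X|\le|Z|\le r^{n-1}|X|$. Then
\[
Z'=AZ+r^nBv+F+rS_r\Delta,
\]
where
\[
|F_i|=r^i|f_i|\le\theta\sum_{j\ge i+2}r^{i-j+1}|Z_j|\le\frac Kr|Z|.
\]
The integral of $|rS_r\Delta|$ over $\tau\in[0,2n]$ is at most $2nr^n\delta$. Let $W(\tau)=r^{n-1}\sum|w_i|$, summed over $t_0\le i<t_0+r\tau$. For $\tau\in[0,2n]$, Gronwall's inequality and variation of constants give
\begin{align}
|Z(\tau)|&\le K\big(|Z(0)|+W(\tau)+r^n\delta\big),\label{B1}\\
Z(\tau)&=e^{A\tau}Z(0)+P(\tau)+E(\tau),\notag\\
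|E(\tau)|&\le K\big(r^{-1}(|Z(0)|+W(\tau))+r^n\delta\big).\label{B2}
\end{align}
Here $P$ is the response of the linear chain to the pulses, and $|P|\le KW$.

A pulse $r^{1-n}q$ at the scaled time $i$ has mass $q$ and scaled duration $1/r$. For $\tau\ge i+1$ it contributes $e^{A(\tau-i)}Bq+O(|q|/r)$ to $P(\tau)$. For every $\tau$ it contributes $q((\tau-i)^+)^{n-1}/(n-1)!+O(|q|/r)$ to $CP(\tau)$. In an experiment $W\le(n+1)a$, so (c) follows from (\ref{B1}) and (\ref{B2}).

For arbitrary pulses, the vector defined by (\ref{obs}) satisfies
\begin{equation}\label{B3}
|\hat Z-Z(0)|\le K\big(r^{-1}|Z(0)|+W(n-1)+r^n\delta\big).
\end{equation}
Fix an integer $r\ge2K$ and put $T_\theta=nr$. By (\ref{B3}) and (\ref{B1}), $|X(t_0+T_\theta)|$ is at most a constant times
\[
\delta+\max_{t_0\le i<t_0+T_\theta}\big(|X_1(i)|+|w_i|\big).
\]
Shifting $t_0$ proves (a) at integer times $t\ge t_0+T_\theta$. Gronwall's inequality on an interval of length at most $T_\theta$ covers the other times.

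In a cycle, $W(n-1)=0$ and $W(2n)\le K|\hat Z|$. So $|Z|\le K(|Z(0)|+r^n\delta)$ throughout the cycle, for every $r$. This gives the last statement of (b). By (\ref{dead}), $P(2n)=-e^{2nA}\hat Z+O(|\hat Z|/r)$. With (\ref{B2}) and (\ref{B3}) we get
\[
|Z(2n)|\le K\big(r^{-1}|Z(0)|+r^n\delta\big).
\]
If $r\ge r_\theta\ge\max(K^2,4)$, then $K/r\le r^{-1/2}\le1/2$, and iteration proves (b).

\section{Proof of Lemma \ref{round}}\label{appC}

Write $\delta=\delta_k$ and $s=\xi_k+\delta$. We take $J\ge\max(T_\theta,r_\theta)$. Until $J$ is fixed, constants depend only on $n$ and $\theta$. By causality, the bounds of Lemma \ref{scal} apply to an interrupted maneuver up to its interruption.

Whenever stage $j$ sets $w_i$, we have $|X_1(i)|\le\ell_j$ and $|w_i|\le K\ell_j$. By Lemma \ref{scal}(a), there is $K_0\ge1$ such that, from $t_k$ until stage $j$ is completed or abandoned,
\begin{equation}\label{C1}
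\begin{aligned}
|X(t)|&\le K_0(\ell_j+s),\\
|X(t)|&\le K_0(\ell_j+\delta)\quad\text{if }t\ge t_k+T_\theta.
\end{aligned}
\end{equation}

\emph{Good stages.} Let $j$ be good, let $r=r_j$, and suppose that $s\le\ell_{j-1}$. Stage $j$ starts with $|X|\le2K_0\ell_{j-1}$. We apply Lemma \ref{scal} to its three parts. In (S1), $|X|\le Kr^n\ell_{j-1}$. In (S2), $\sigma\le Ka_j/r$, so $|X|\le Ka_j$ and the discrepancy is at most $K/r$. In (S3), $|X|\le Kr^na_j=K\ell_j/r$. If $J$ is large, all tests are passed. Thus
\begin{equation}\label{C2}
\text{a good stage $j$ is abandoned only if } s>\ell_{j-1}.
\end{equation}
Hence the round ends, and its final level is bounded above in terms of $s$. This bounds its duration.

Put $b=\ell_{-J-1}$ and $R=K_0(\ell_J+1)$. If $k\ge J$ and the round goes beyond level $-J$, then $s>b$ by (\ref{C2}). A completed stage lasts at least $k$ time units. Together with (\ref{C1}), this proves (c).

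\emph{Contraction.} From now on $j$ is the final level and $r=r_j$. Let $k\ge J$ and let $j$ be good. Put $\Lambda=\ell_r/\ell_{-r}$, so that
\[
r^n\le\Lambda\le(r+2)^{2r(3n+1)},\qquad R/b\le2K_0\Lambda.
\]
If $j>-k$, then $s>\ell_{-r}$. For $j<0$ this is (\ref{C2}) at level $j-1$, and for $j>0$ it follows from $s>b$. By (\ref{C1}), part (S3) then starts with $|X|\le K\Lambda s$. If $j=-k$, the same bound follows from Lemma \ref{scal}(b). Applying Lemma \ref{scal}(b) to (S3) gives
\begin{equation}\label{C3}
\xi_{k+1}\le Kr^{n-r^2/2}\Lambda s+Kr^n\delta\le\frac b{8R}\,s+Kr^n\delta.
\end{equation}
The last inequality holds for large $J$, because $r^{n-r^2/2}\Lambda^2\to0$ as $r\to\infty$. We now fix $J$, and allow constants to depend on $J$ and $\varepsilon$.

\emph{Proof of (a).} Let $k\ge1$ be arbitrary. We claim that
\begin{equation}\label{C4}
j>-k\ \Longrightarrow\ \ell_{j-2}\le Ks.
\end{equation}
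If $j-1$ is good, this is (\ref{C2}). If $j-1$ is bad, it suffices to show that $s\ge1/K$. For $k\ge J$ we have $s>b$. For $k<J$, the first stage consists of boundedly many cycles of bounded scale, and it was abandoned. So $\ell_{-J}\le\ell_{-k}<Ks$ by Lemma \ref{scal}(b). This proves (\ref{C4}).

Let $N=6n+2$. If $j>-k$, then (\ref{C4}) gives $\ell_j\le Kr^Ns$. If $j=-k$, the round consists of cycles only, and $|X|\le Kr^ns$ by Lemma \ref{scal}(b), whether $j$ is good or bad. With (\ref{C1}), in all cases,
\begin{equation}\label{C5}
|X|\le Ks+K\min(\ell_j,r^Ns)
\end{equation}
during the round. If $j\le0$, then $\ell_j\le2^{-|j|}$, so for every $\sigma\ge0$,
\begin{equation}\label{C6}
\min(\ell_j,r^N\sigma)\le\ell_j^\varepsilon r^N\sigma^{1-\varepsilon}\le K\Gamma(\sigma).
\end{equation}
If $j>0$, then $2^j\le K\ell_{j-2}\le Ks$, so
\begin{equation}\label{C7}
r^N\le Ks^{\varepsilon/2}.
\end{equation}
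Statement (a) follows from (\ref{C5})--(\ref{C7}).

\emph{Proof of (b).} If $j\le-J$, then (\ref{C3}) and the second line of (\ref{C1}) give
\[
\xi_{k+1}\le\frac b{8R}\,s+K\delta+K\min(\ell_j,r^n\delta),
\]
and we apply (\ref{C6}). If $j\ge J$, then (\ref{C7}) and Young's inequality give
\[
Kr^n\delta\le\frac b{8R}\,s+K\delta^{1/(1-\varepsilon/2)}\le\frac b{8R}\,s+K\Gamma(\delta),
\]
which we insert in (\ref{C3}). Since $s=\xi_k+\delta$, both cases give (\ref{contr}).

\section{Proof of Lemma \ref{ident}}\label{appD}

Suppose that the statement fails along a sequence $m\to\infty$. By (\ref{back}), the pulses are bounded by $2R+1$. The functions $X(t)-\int_0^t\Delta$ are uniformly Lipschitz, and $\int_0^t\Delta\to0$ locally uniformly. We apply the Arzel\`a--Ascoli theorem and a diagonal extraction. This gives two bounded solutions of (\ref{red}) on $(-\infty,0]$, with $\Delta=0$ and the same pulses. Their difference $E$ satisfies $E_1(0)=0$ and $|E(0)|\ge\eta$.

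Suppose that $E_j\equiv0$ for all $j\ge i+2$, which is vacuously true for $i=n-1$. By Assumption \ref{a3}, $f_i$ and $f_{i+1}$ take the same values along both solutions. Hence $\dot E_{i+1}=0$ and $\dot E_i=E_{i+1}$. Since $E_i$ is bounded on $(-\infty,0]$, we get $E_{i+1}\equiv0$. By induction, $E_2,\dots,E_n$ vanish. Thus $E(0)=0$, which is a contradiction.

\end{document}
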